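\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Pp}{{\bf P}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf A LOG-STAR THRESHOLD FOR THE CENTRAL LIMIT THEOREM\\[2mm]
IN HYBRID LEBESGUE-CONTINUOUS SPACES.}\\[5mm]
{\sc Abstract.}
\end{center}

We consider centered random elements of $C(T,L_p)$, $2\le p<\infty$, whose values satisfy the Central Limit Theorem (CLT) in $L_p$ and whose increments obey a weighted moment bound of order $a\ge2$, of the kind introduced by Ostrovsky and Sirota. When $T$ is a cube with a power distance of entropic dimension $\kappa$, we determine which non-random moduli of continuity $\phi$ of the paths force the CLT. Every modulus does if $\kappa<a$. The exact condition is $\phi(\delta)=o((\log^*1/\delta)^{-1/2})$ if $\kappa=a$, and $\phi(\delta)=o((\log\log1/\delta)^{-1/2})$ if $\kappa>a$. The counterexamples are real-valued, bounded and pregaussian, so the same thresholds hold in $C[0,1]$. For $p>2$ and any compact $T$ whose entropy series of order $a$ converges, we show that under the same moment bound the CLT is equivalent to the two conditions of Pisier and Zinn.

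\medskip
{\it Key words and phrases:} Central Limit Theorem, hybrid spaces, metric entropy, modulus of continuity, chaining, iterated logarithm, Lorentz spaces, counterexamples.

\medskip
{\it Mathematics Subject Classification.} Primary 60B12, 60F17; Secondary 60G17.

\section{Notation. Statement of the problem.}

{\bf 1.} Let $(X,\mu)$ be a non-trivial sigma-finite separable measure space, $(T,d)$ a compact metric space, and $2\le p<\infty$. We write $|f|_p$ for the norm in $L_p(X)$, and $\|\zeta\|_a=(\E|\zeta|^a)^{1/a}$ for a real random variable $\zeta$. The hybrid space $CL(p)=C(T,L_p(X))$ has the norm $|f|_{p,\infty}=\sup_t|f(t)|_p$. The number of closed balls of radius $\epsilon$ needed to cover $T$ is $N(\epsilon)$.

Let $\xi=\xi(x,t)$ be an integrable centered random element of $CL(p)$, with independent copies $\xi_i$. It {\it satisfies the CLT} if the laws of $S_n=n^{-1/2}(\xi_1+\dots+\xi_n)$ converge weakly in $CL(p)$. Real processes correspond to a one-point space $X$, and for them $p$ may be chosen freely.

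\medskip
{\bf 2.} Ostrovsky and Sirota \cite{OS} measure the increments of $\xi$ by
$$
\varrho(t,s)=\int_X \Big(\sup_{u\in T}\|\xi(x,u)\|_{(p-1)\beta Q}\Big)^{p-1}\,\|\xi(x,t)-\xi(x,s)\|_{\alpha Q}\ \mu(dx). \eqno(1.1)
$$
Here $Q\ge1$, $1/\alpha+1/\beta=1$, and both moment orders are at least $2$. (They insert Rosenthal constants and optimize over $\alpha$; we keep $\alpha$ fixed.) Their Theorems 3.1 and 3.2 state the CLT, for $Q=1$, and moment bounds for $S_n$, when an entropy series built from $N^{1/Q}$ converges. If $N(\epsilon)\asymp\epsilon^{-\kappa}$, this means that the {\it entropic dimension} $\kappa$ is less than $Q$.

A bound on $\varrho$ alone cannot go much further, since for $\kappa=Q>1$ the field may have no continuous version (Section 5). However, the CLT concerns a field which is already known to lie in $CL(p)$. We therefore ask how far the entropy condition can be relaxed for such a field, and how much continuity is needed for this.

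\medskip
{\bf 3.} Fix $a\ge2$, which plays the part of $\alpha Q$. A {\it modulus} is a nondecreasing function $\phi$ on $[0,\infty)$ with $\phi(0)=\phi(0+)=0$, such that $\phi(\delta)/\delta$ is positive and nonincreasing. We use three hypotheses.

\smallskip
{\bf (H1)} There is a finite measurable function $W$ on $X$ such that, for all $t,s\in T$,
$$
\|\xi(x,t)\|_2\le W(x)\ \mbox{ a.e.},\qquad \int_XW^{p-1}(x)\,\|\xi(x,t)-\xi(x,s)\|_a\,\mu(dx)\le d(t,s).
$$

{\bf (H2)} There are a modulus $\phi$ and a random variable $M\ge0$ such that, almost surely, $|\xi(t)-\xi(s)|_p\le M\phi(d(t,s))$ for all $t,s$.

\smallskip
{\bf (H3)} Each $\xi(t)$ satisfies the CLT in $L_p(X)$.

\smallskip
Hypothesis (H1) is the bound $\varrho\le d$ with only second moments in the weight. A constant factor in front of $d$ is removed by rescaling $\xi$, so for a real process of finite variance (H1) amounts to $\|\xi(t)-\xi(s)\|_a\le Cd(t,s)$. Hypothesis (H3) is necessary for the CLT. Note that (H1) implies
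$$
\int_X\|\xi(x,t)-\xi(x,s)\|_2^p\,\mu(dx)\le2^{p-1}d(t,s). \eqno(1.2)
$$

{\bf 4.} For real processes, each of the first two hypotheses has its own classical theory.

Moment bounds on increments give the CLT when $\int_0N^{1/a}(\epsilon)\,d\epsilon<\infty$; see Hahn \cite{H1} and Pisier \cite{P}, and \cite{KU} for Banach-valued processes. Hahn \cite{H2} characterized the mean-square bounds on $[0,1]$ which alone imply the CLT. In particular $\E(\xi(t)-\xi(s))^2\le|t-s|$ does not, even for continuous processes.

Pathwise moduli were used by Strassen and Dudley \cite{SD}, Dudley \cite{D}, Gin\'e \cite{G}, and Jain and Marcus \cite{JM}. On a cube with a power distance, the theorem of Jain and Marcus requires
$$
\E M^2<\infty,\qquad \int_0\frac{\phi(\delta)\,d\delta}{\delta\sqrt{\log(1/\delta)}}<\infty. \eqno(1.3)
$$
It was refined by Heinkel \cite{He} and by Andersen, Gin\'e, Ossiander and Zinn \cite{AGOZ}. Read as conditions on $\phi$, these refinements still need $\phi(\delta)=o((\log1/\delta)^{-1/2})$. We know of no earlier result which determines what the two hypotheses give together.

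\medskip
{\bf 5. Our aim is to find the exact condition on $\phi$ under which (H1)--(H3) imply the CLT.}

For the cube $[0,1]^D$ with $d=|t-s|^\gamma$, $0<\gamma<1$, $\kappa=D/\gamma$ and $M=1$, the answer is as follows (Theorem 4.2).
$$
\begin{array}{c|l}
\kappa<a & \mbox{no condition on }\phi\\[1mm]
\kappa=a & \phi(\delta)\sqrt{\log^*(1/\delta)}\to0\quad(\delta\to0)\\[1mm]
\kappa>a & \phi(\delta)\sqrt{\log\log(1/\delta)}\to0\quad(\delta\to0)
\end{array} \eqno(1.4)
$$
Here $\log^*u$ is the number of times $\log_2$ must be applied to $u$ to reach a value at most $1$. Thus continuity alone moves the bound on the dimension from $Q$ to $\alpha Q$, and no further. Beyond that point a very weak modulus suffices. The second line covers Hahn's critical case $\E(\xi(t)-\xi(s))^2\le|t-s|$.

\medskip
{\bf 6.} Both thresholds come from one definition. Put
$$
I(j)=\sum_{i=1}^j2^{-i}N^{1/a}(2^{-i}).
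$$

{\bf Definition 1.1.} {\it A sequence of integers $1\le j_1<j_2<\dots$ is admissible if, for some $A\ge0$,}
$$
I(j_{k+1})\le2^{Aj_k},\qquad k\ge1. \eqno(1.5)
$$

If $I$ is bounded, every increasing sequence is admissible. In general (1.5) implies
$$
N(2^{-j})\le2^{a(A+1)j},\qquad j\ge j_1. \eqno(1.6)
$$
Given an admissible sequence, put $\phi_k=\phi(2^{-j_k})$ and $F_v=2^{v/2}\phi_{2^v}$. For $1\le r\le\infty$ and $1/r+1/r'=1$, consider the condition
$$
\sqrt k\,\phi_k\to0\quad\mbox{if }r=1,\qquad\qquad \sum_kk^{r'/2-1}\phi_k^{r'}<\infty\quad\mbox{if }r>1. \eqno(\Phi_r)
$$
Since $\phi_k$ is monotone, this says that $F_v\to0$ if $r=1$, and that $F\in\ell_{r'}$ if $r>1$.

Let $q$ be the decreasing rearrangement of $M$, with $q=0$ on $[1,\infty)$. The norm of $M$ in the Lorentz space $L_{2,r}$ is equivalent, uniformly in $n\ge1$, to the $\ell_r$ norm of the sequence
$$
b_l=\sqrt{2^l/n}\ \,q(2^l/n),\qquad l\in\mathbb Z. \eqno(1.7)
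$$
Recall that $L_{2,2}=L_2$, and that $L_{2,1}$ contains $L_{2+\epsilon}$ for every $\epsilon>0$.

\medskip
{\bf 7.} Besides Rosenthal's inequality, we use the following facts about centered random elements of a separable Banach space.

(a) $\zeta$ satisfies the CLT if and only if $\varepsilon\zeta$ does, where $\varepsilon$ is an independent random sign. In that case $u^2\Pp(\|\zeta\|>u)\to0$ as $u\to\infty$, and $\sup_n\E\|S_n\|<\infty$ \cite[Section 10.1]{LT}.

(b) (Hoffmann-J\o rgensen, Talagrand \cite[Theorem 6.20]{LT}.) For independent $z_i$ and $m\ge2$,
$$
\Big(\E\Big\|\sum z_i\Big\|^m\Big)^{1/m}\le\frac{Cm}{\log m}\Big[\E\Big\|\sum z_i\Big\|+\big(\E\max_i\|z_i\|^m\big)^{1/m}\Big].
$$

(c) (Pisier and Zinn \cite{PZ}.) For $p>2$, $\zeta$ satisfies the CLT in $L_p(X)$ if and only if $\int\|\zeta(x)\|_2^p\,d\mu<\infty$ and $u^2\Pp(|\zeta|_p>u)\to0$.

Constants $C,c>0$ may change from line to line. They never depend on $n$.

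\section{Estimate for a small group of summands.}

For $j\ge1$ let $T_j$ be a $2^{-j}$-net of $T$ with $N(2^{-j})$ points. Give each point of $T_j$, $j\ge2$, a parent in $T_{j-1}$ at distance at most $2^{1-j}$. A {\it chain} is a sequence $t_j\in T_j$ in which $t_{j-1}$ is the parent of $t_j$. Thus $t_j$ determines all earlier terms, and
$$
d(t_J,t_{J'})\le2^{1-J},\qquad J<J'. \eqno(2.1)
$$
By a diagonal argument, every $t\in T$ is the limit of a chain. At the countably many net points we use versions of the fields which are jointly measurable in $(\omega,x)$.

Fix an admissible sequence and an integer $K$ with $2(K-1)>a(p-1)$, and put $c_0=1/(8pK)$. The next proposition says that only boundedly many summands can reinforce each other between the levels $j_k$ and $j_{k+1}$, however far apart these levels are. The other summands have almost disjoint supports in $X$.

As in \cite{OS}, we chain a $p$-th power integral instead of a norm. The new step is to chain {\it products} of independent integrals of this kind, whose small factors compensate for the large entropy sum.

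\medskip
{\bf Proposition 2.1.} {\it Let $y_1,\dots,y_\nu$ be independent fields, not necessarily centered, which satisfy (H1) with the same $W$. Let $j_k\le J<J'\le j_{k+g}$ and $\nu\le2^{c_0J}$. Outside an event of probability at most $C2^{-J}$, the following holds for all chains simultaneously. With $\Delta_i=y_i(t_{J'})-y_i(t_J)$, there is a set $E$ of at most $Cg$ indices, depending on the chain and on $\omega$, such that
$$
\Big|\sum_{i\le\nu}\Delta_i\Big|_p\le\sum_{i\in E}|\Delta_i|_p+K\Big(\sum_{i\le\nu}|\Delta_i|_p^p\Big)^{1/p}+2\cdot2^{-c_0J}. \eqno(2.2)
$$
The constant $C$ depends only on $p,a,K,A$.}

\medskip
{\bf Proof. 1.} For a set $\Gamma$ of $K$ indices and $J\le j\le J'$, put
$$
Z_\Gamma(t_j)=\int_X\min_{i\in\Gamma}|y_i(x,t_j)-y_i(x,t_J)|^p\,\mu(dx).
$$
We claim that
$$
\|Z_\Gamma(t_j)-Z_\Gamma(t_{j-1})\|_a\le C2^{-j},\qquad J<j\le J'. \eqno(2.3)
$$
Fix $x$, and let $u_i=y_i(x,t_j)-y_i(x,t_J)$ and $u_i'=y_i(x,t_{j-1})-y_i(x,t_J)$. The function $z\mapsto\min(|z|,b)^p$ is Lipschitz with constant $pb^{p-1}$. Changing one coordinate at a time, we get
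$$
\Big|\min_\Gamma|u_i|^p-\min_\Gamma|u_i'|^p\Big|\le p\sum_{i\in\Gamma}|u_i-u_i'|\,R_i^{p-1},\qquad R_i=\min_{l\in\Gamma\setminus\{i\}}(|u_l|+|u_l'|).
$$
Each $|u_l|+|u_l'|$ has $L_2$ norm at most $4W(x)$. By independence,
$$
\Pp(R_i>4\lambda W(x))\le\lambda^{-2(K-1)},\qquad\lambda>0.
$$
The choice of $K$ now gives $\|R_i^{p-1}\|_a\le CW^{p-1}(x)$. Moreover, $R_i$ is independent of $u_i-u_i'=y_i(x,t_j)-y_i(x,t_{j-1})$. Minkowski's integral inequality and (H1) give (2.3).

\medskip
{\bf 2.} Cut $[J,J']$ at the terms of the admissible sequence lying inside it. This gives $J=J_0<J_1<\dots<J_{g'}=J'$ with $g'\le g$ and $I(J_{h+1})\le2^{AJ_h}$. For $J_h\le j\le J_{h+1}$ put
$$
Y_{\Gamma,h}(t_j)=Z_\Gamma(t_j)-Z_\Gamma(t_{J_h}).
$$
By (2.3), $\|Y_{\Gamma,h}(t_j)\|_a\le C2^{-J_h}$.

Fix an integer $m\ge4(A+2)$. For pairwise disjoint $\Gamma_1,\dots,\Gamma_m$ let $\Pi=Y_{\Gamma_1,h}\cdots Y_{\Gamma_m,h}$. The difference $\Pi(t_j)-\Pi(t_{j-1})$ is a sum of $m$ products. Each has $m$ independent factors, one of which is an increment as in (2.3). Hence
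$$
\|\Pi(t_j)-\Pi(t_{j-1})\|_a\le C2^{-j}\,2^{-(m-1)J_h}.
$$
A maximum of $N$ variables has $L_a$ norm at most $N^{1/a}$ times the largest of their norms. Since $\Pi=0$ at level $J_h$, summation over $j$ gives
$$
\Big\|\max_{T_{J_{h+1}}}|\Pi|\Big\|_a\le C2^{-(m-1)J_h}I(J_{h+1})\le C2^{-(m-1-A)J_h}. \eqno(2.4)
$$

{\bf 3.} Call $\Gamma$ {\it heavy} for a chain at step $h$ if $|Y_{\Gamma,h}(t_{J_{h+1}})|>2^{-J_h/2}$. There are at most $\nu^K\le2^{J/4}$ sets $\Gamma$. By (2.4) and Markov's inequality, the probability that some chain has $m$ disjoint heavy sets at step $h$ is at most
$$
C\,2^{mJ/4}\,2^{mJ_h/2}\,2^{-(m-1-A)J_h}\le C2^{-J_h}.
$$
The sum over $h$ is at most $C2^{-J}$. We discard these events.

Now fix a chain. At each step choose a maximal family of disjoint heavy sets, and let $E$ be the union of all the chosen sets. Then $E$ has at most $Kmg$ elements and meets every heavy set. If $\Gamma\cap E=\emptyset$, it follows that
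$$
\int_X\min_{i\in\Gamma}|\Delta_i|^p\,d\mu=\sum_hY_{\Gamma,h}(t_{J_{h+1}})\le\sum_h2^{-J_h/2}\le4\cdot2^{-J/2}. \eqno(2.5)
$$
At each $x$, separating the $K$ largest terms gives
$$
\sum_{i\notin E}|\Delta_i|\le K\max_i|\Delta_i|+\nu\max_{\Gamma\cap E=\emptyset}\ \min_{i\in\Gamma}|\Delta_i|,
$$
where an empty maximum is zero. The first term has $L_p$ norm at most $K(\sum|\Delta_i|_p^p)^{1/p}$. By (2.5), the second has norm at most
$$
\nu\,(4\nu^K2^{-J/2})^{1/p}\le2\nu\,2^{-J/(4p)}\le2\cdot2^{-c_0J}.
$$
This proves (2.2). $\Box$

\section{Central Limit Theorem on a general compact set.}

{\bf Theorem 3.1.} {\it Let $1\le r\le\infty$, and suppose that $p>2$ or $r=1$. Let $\xi$ satisfy (H1)--(H3) with $M\in L_{2,r}$. If $(\Phi_r)$ holds for some admissible sequence, then $\xi$ satisfies the CLT in $CL(p)$.}

\medskip
{\bf Theorem 3.2.} {\it Let $p>2$, $t_0\in T$ and $\int_0^1N^{1/a}(\epsilon)\,d\epsilon<\infty$. A centered random element $\xi$ of $CL(p)$ which satisfies (H1) satisfies the CLT if and only if}
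$$
\int_X\|\xi(x,t_0)\|_2^p\,\mu(dx)<\infty\qquad\mbox{and}\qquad\lim_{u\to\infty}u^2\,\Pp(|\xi|_{p,\infty}>u)=0. \eqno(3.1)
$$

For a one-point set $T$, Theorem 3.2 reduces to the theorem of Pisier and Zinn.

\medskip
{\bf Proofs.}

{\bf 1. Classes of summands.} We begin with Theorem 3.1. By (a) it suffices to treat $S_n=\sum_{i\le n}y_i$, where $y_i=\varepsilon_i\xi_i/\sqrt n$ and the $\varepsilon_i$ are independent signs. After enlarging the probability space, we may write $M_i=q(U_i)$, where the pairs $(\xi_i,U_i)$ are independent and identically distributed and $U_i$ is uniform on $(0,1)$.

The {\it class} $l_i$ of the index $i$ is the least integer $l\ge0$ with $nU_i\le2^l$. Let $\nu_l$ be the number of indices of class $l$. With $b_l$ from (1.7),
$$
\E\nu_l\le2^l,\qquad M_i/\sqrt n\le2^{-(l-1)/2}b_{l-1}\le C2^{-l/2}\quad\mbox{if }l_i=l\ge1. \eqno(3.2)
$$
The probability of each class is either zero or at least $1/n$. Conditioning on it therefore multiplies an $L_2$ or $L_a$ norm by at most $\sqrt n$. So, conditionally on all the $l_i$, the fields $y_i$ are independent and satisfy (H1) with the same $W$.

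Fix an integer $\Lambda\ge2/c_0$. Take a large $v_0$, and put $J_*=j_{2^{v_0}}$ and $J(i)=\max(J_*,\Lambda l_i)$. For a chain with limit $t$, write $S_n(t)-S_n(t_{J_*})=R'+R''$, where
$$
R'=\sum_i\big(y_i(t_{J(i)})-y_i(t_{J_*})\big),\qquad R''=\sum_i\big(y_i(t)-y_i(t_{J(i)})\big).
$$
Cutting each summand at a level which depends on its size is familiar from \cite{O,AGOZ}. We shall show that the suprema of $|R'|_p$ and $|R''|_p$ over all chains tend to zero in probability as $v_0\to\infty$, uniformly in $n$.

\medskip
{\bf 2. The term $R'$.} We have $R'=\sum_{j>J_*}G_j(t_j)$, where
$$
G_j(t_j)=\sum_iz_i,\qquad z_i={\bf 1}\{\Lambda l_i\ge j\}\,\big(y_i(t_j)-y_i(t_{j-1})\big).
$$
The $z_i$ are independent and symmetric. By (H2) and (3.2), $|z_i|_p\le C2^{-l_i/2}$, and so $|z_i|_p\le C2^{-j/(2\Lambda)}$. For $p>2$, Rosenthal's inequality at each $x$ and (1.2) give
$$
\E|G_j(t_j)|_p^p\le C\int_X\Big(\sum_i\E z_i^2\Big)^{p/2}d\mu+C\sum_i\E|z_i|_p^p\le C2^{-j}+C\sum_{l\ge j/\Lambda}2^{l(1-p/2)}.
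$$
For $p=2$ the first term alone is an upper bound. In both cases (b) gives, for every $m\ge2$,
$$
\big(\E|G_j(t_j)|_p^m\big)^{1/m}\le C_m2^{-cj},
$$
with $c>0$ independent of $m$. By (1.6) we can choose $m$ so that $N^{1/m}(2^{-j})\le2^{cj/2}$ for $j\ge j_1$. Then
$$
\sum_{j>J_*}\E\max_{T_j}|G_j|_p\le C2^{-cJ_*/2}. \eqno(3.3)
$$

{\bf 3. The term $R''$.} For $l\ge0$ and $v\ge v_0$ put
$$
J=\max(j_{2^v},\Lambda l),\qquad J'=j_{2^{v+1}},
$$
and keep the pairs $(l,v)$ with $J<J'$. By continuity of the paths, $R''$ is the sum over these pairs of
$$
\sum_{i:\ l_i=l}\big(y_i(t_{J'})-y_i(t_J)\big).
$$
We apply Proposition 2.1 to each such sum, conditionally on the classes, with $g=2^v$. Its hypothesis on the number of summands fails with probability
$$
\Pp(\nu_l>2^{c_0J})\le2^{l-c_0J}\le2^{-c_0J/2}.
$$
Since $J\ge(2^v+l)/2$, the exceptional probabilities and the last terms in (2.2) add up, over all pairs, to at most some $\epsilon(v_0)$. This quantity does not depend on $n$ and tends to zero as $v_0\to\infty$.

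By (H2) and (2.1), each increment has norm at most $2\phi_{2^v}M_i/\sqrt n$. Hence, with probability at least $1-\epsilon(v_0)$, all chains satisfy
$$
|R''|_p\le\epsilon(v_0)+2\sum_{v\ge v_0}\phi_{2^v}\sum_{l\ge0}(H_{l,v}+KV_l). \eqno(3.4)
$$
Here $H_{l,v}$ is the largest sum of at most $C2^v$ of the numbers $M_i/\sqrt n$ in class $l$, and
$$
V_l=n^{-1/2}\Big(\sum_{i:\ l_i=l}M_i^p\Big)^{1/p}.
$$

For the classes $l\le v$ we bound $H_{l,v}$ by the sum over the whole class:
$$
\sum_{0\le l\le v}\E H_{l,v}\le\sqrt n\int_0^{2^v/n}q(u)\,du\le\sum_{-\infty<l<v}2^{l/2}b_l.
$$
For $l>v$, (3.2) gives $H_{l,v}\le C2^{v-l/2}b_{l-1}$. By the inequalities of H\"older and Young,
$$
\sum_{v\ge v_0}\phi_{2^v}\sum_l\E H_{l,v}\le C\sum_{v\ge v_0}\sum_{l\in\mathbb Z}2^{-|l-v|/2}F_vb_l\le C\,\|(F_v)_{v\ge v_0}\|_{\ell_{r'}}\|b\|_{\ell_r}.
$$
This tends to zero by $(\Phi_r)$, uniformly in $n$.

Next, $\E V_0\le\sqrt n\int_0^{1/n}q\le C$. For $l\ge1$, (3.2) and Jensen's inequality give
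$$
\E V_l\le C2^{-l(1/2-1/p)}b_{l-1}.
$$
Thus $\sum_l\E V_l\le C$ when $p>2$ or $r=1$. This is the only use of that restriction. Finally, $\sum_{v\ge v_0}\phi_{2^v}\to0$ because $F$ is bounded. So the right side of (3.4) tends to zero in mean, uniformly in $n$.

\medskip
{\bf 4. Tightness.} Fix a chain for each $t\in T$. We have proved that $\sup_t|S_n(t)-S_n(t_{J_*})|_p$ is small in probability for large $v_0$, uniformly in $n$. By (H3), the sums $S_n$ are tight at each of the finitely many points of $T_{J_*}$. Hence, for each $\epsilon>0$, there is a finite union of $\epsilon$-balls in $CL(p)$ to which all the laws of $S_n$ give mass at least $1-\epsilon$. The space is complete and separable, so these laws are tight. The finite-dimensional CLT identifies the limit. Theorem 3.1 is proved.

\medskip
{\bf 5. Proof of Theorem 3.2.} Necessity follows from (a) and (c). Conversely, (3.1), (1.2) and (c) give (H3). Put
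$$
\omega(\delta)=\sup_{d(t,s)\le\delta}|\xi(t)-\xi(s)|_p.
$$
Then $\omega(\delta)\le2|\xi|_{p,\infty}$, and $\omega(\delta)\to0$ almost surely. With the tail condition in (3.1), this implies $\sup_uu^2\Pp(\omega(\delta)>u)\to0$ as $\delta\to0$.

Choose $\delta_m\downarrow0$, with $\delta_0$ larger than the diameter of $T$, so that $\omega(\delta_m)$ has norm at most $4^{-m}$ in $L_{2,\infty}$ for $m\ge1$. Then (H2) holds with
$$
M=\sum_{m\ge0}2^m\omega(\delta_m)\in L_{2,\infty},\qquad\phi(\delta)=\sum_{m\ge0}2^{-m}\min(1,\delta/\delta_{m+1}).
$$
Since $I$ is bounded, there is an admissible sequence with $\phi_k\le2^{-k}$. Apply Theorem 3.1 with $r=\infty$. $\Box$

\section{Lower bounds on the cube.}

Let $T=[0,1]^D$ and $d(t,s)=f(|t-s|)$, where $|\cdot|$ is the maximum norm. We assume that $f(0)=0$, $f(1)=1$ and that, for some $0<\gamma_1\le\gamma_2<1$,
$$
f(u)/u^{\gamma_1}\ \mbox{ is nondecreasing},\qquad f(u)/u^{\gamma_2}\ \mbox{ is nonincreasing}. \eqno(4.1)
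$$

{\bf Theorem 4.1.} {\it Let $r=1$ and $a\ge2$, or let $1<r\le\infty$ and $a=2$. Suppose that the modulus $\phi$ violates $(\Phi_r)$ for every admissible sequence. Then there is a symmetric pregaussian real process $\eta$ with $\eta(0)=0$ and
$$
\|\eta(t)-\eta(s)\|_a\le d(t,s),\qquad|\eta(t)-\eta(s)|\le M\phi(d(t,s)),\qquad M\in L_{2,r},
$$
which does not satisfy the CLT in $C(T)$. If $r=1$, one can take $M=1$.}

\medskip
If $|e|_p=1$, the field $\eta(t)e(x)$ satisfies (H1)--(H3) with $W=|e|$ and fails the CLT in $CL(p)$. So, for these $r$ and $a$, the condition of Theorem 3.1 cannot be weakened. For power distances it becomes explicit.

\medskip
{\bf Theorem 4.2.} {\it Let $f(u)=u^\gamma$, $0<\gamma<1$, $\kappa=D/\gamma$, and let $\phi$ be a modulus.

{\rm(i)} Let $p\ge2$ and $a\ge2$. All centered fields satisfying (H1)--(H3) with $M=1$ satisfy the CLT if and only if (1.4) holds. The same is true with $M\in L_{2,1}$ in place of $M=1$.

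{\rm(ii)} Let $p>2$, $a=2$ and $\kappa>2$. All centered fields satisfying (H1)--(H3) with $\E M^2<\infty$ satisfy the CLT if and only if
$$
\int_0\frac{\phi^2(\delta)\,d\delta}{\delta\log(1/\delta)}<\infty. \eqno(4.2)
$$
Both statements also hold for real processes.}

\medskip
Thus, for a real process on $[0,1]$ of finite variance, any mean-square H\"older condition, however small its exponent, allows one to replace the integral in (1.3) by (4.2).

\medskip
{\bf Proofs.} Counterexamples made of nested bumps go back to \cite{SD,H2}, and processes built from bumps on many scales appear in \cite{HK,T}. Here the scales must be spaced so as to match Definition 1.1.

\medskip
{\bf 1. The scales.} Put $h_j=f^{-1}(2^{-j})$ and $w_j=2^{-j}h_j^{-D/a}$. By (4.1),
$$
2^{-1/\gamma_1}\le h_{j+1}/h_j\le1/2,\qquad w_{j+1}\le Cw_j,\qquad I(j)\asymp w_1+\dots+w_j.
$$
Also
$$
\sum_{i\ge0}2^{-i}\min(1,u/h_i)\le Cf(u),\qquad0\le u\le1. \eqno(4.3)
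$$
Indeed, the terms with $h_i\le u$ add up to at most $2f(u)$. Each other term is at most $f(u)(u/h_i)^{1-\gamma_2}$, and these bounds decrease geometrically as $i$ decreases.

If $I$ were bounded, $(\Phi_r)$ would hold for a rapidly growing admissible sequence. Hence $\sum w_j=\infty$. Put $j_1=1$, and let $j_{k+1}$ be the least integer such that
$$
\sigma_k:=\sum_{i=j_k+3}^{j_{k+1}}w_i\ \ge\ 2^kh_{j_k}^{-D/a}. \eqno(4.4)
$$
By minimality, and since $k\le j_k$,
$$
I(j_{k+1})\le C\,I(j_{k+1}-1)\le C\big(I(j_k+2)+2^kh_{j_k}^{-D/a}\big)\le2^{Cj_k}.
$$
So this sequence is admissible, and $(\Phi_r)$ fails for it.

\medskip
{\bf 2. The bumps.} Let $\mathcal Z_k$ be the lattice $h_{j_k}\mathbb Z^D$, shifted by a random vector uniform on a period cell. Put $\psi(u)=\min(1,(2-u)_+)$ and
$$
\Psi_k(t)=\frac1{\sigma_k}\sum_{i=j_k+3}^{j_{k+1}}w_i\,\psi\big({\rm dist}(t,\mathcal Z_k)/h_i\big).
$$
The increment of the $i$-th function $\psi$ between $t$ and $s$ is at most $\min(1,|t-s|/h_i)$. It is nonzero with probability at most $2(4h_i/h_{j_k})^D$. By (4.3) and (4.4),
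$$
\|\Psi_k(t)-\Psi_k(s)\|_a\le C2^{-k}d(t,s). \eqno(4.5)
$$
Since $f(u)/u$ is nonincreasing, we also have, for every shift,
$$
|\Psi_k(t)-\Psi_k(s)|\le\min(1,|t-s|/h_{j_{k+1}})\le\min(1,2^{j_{k+1}}d(t,s)). \eqno(4.6)
$$

In this paragraph balls refer to the maximum norm. Every ball of radius $h_{j_k}$ contains a ball of radius $h_{j_{k+1}}$ on which $\Psi_k=1$, centered at a lattice point. It also contains one on which $\Psi_k=0$, centered at the midpoint of a lattice cell. Both facts follow from $h_i\le h_{j_k}/8$ for $i\ge j_k+3$. By nesting such balls we can prescribe the values $0$ and $1$ of finitely many $\Psi_k$ at will. Let $O_k$ be the ball of radius $h_{j_k}$ at the center of $T$. Then, for all shifts and all finitely supported real sequences $(\theta_k)$,
$$
\mathop{\rm osc}_{O_{k_0}}\ \sum_{k\ge k_0}\theta_k\Psi_k\ \ge\ \sum_{k\ge k_0}|\theta_k|. \eqno(4.7)
$$

{\bf 3. One block.} Take integers $1\le v'\le v''$ and numbers $\lambda_v\in[0,1]$, with $\lambda_v=0$ outside $[v',v'']$. Assume that $a=2$ or $v'=v''$, and put $n=2^{v''}$. Let the label $\tau$ be uniform on $\{0,\dots,n-1\}$, and let $\varepsilon$ be a random sign. The label, the sign and the shifts are independent. If $2^{v-1}\le\tau<2^v$ with $v\in[v',v'']$, put
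$$
M_Y=\lambda_v\sqrt{n2^{-v}},\qquad Y(t)=\varepsilon M_Y\,\phi_{2^v}\big(\Psi_\tau(t)-\Psi_\tau(0)\big).
$$
Otherwise put $M_Y=0$ and $Y=0$. We need four properties of $Y$.

First, $\tau+1\le2^v$, so (4.6) gives, with $\delta=2^{-j_{2^v}}$,
$$
|Y(t)-Y(s)|\le M_Y\,\phi(\delta)\min(1,d(t,s)/\delta)\le M_Y\,\phi(d(t,s)). \eqno(4.8)
$$

Second, $\Pp(\tau<2^l)\le2^l/n$ for $l\ge0$. The sequence (1.7) for $M_Y$ therefore satisfies $b_l\le\sum_{v>l}2^{(l-v)/2}\lambda_v$ for all $l\in\mathbb Z$. Hence
$$
\|M_Y\|_{L_{2,r}}\le C\|\lambda\|_{\ell_r}. \eqno(4.9)
$$

Third, $n^{-1/a}M_Y\le1$ in both permitted cases. By (4.5),
$$
\|Y(t)-Y(s)\|_a\le C\sum_{k\ge2^{v'-1}}2^{-k}d(t,s)\le C2^{-v'}d(t,s). \eqno(4.10)
$$

Fourth, take $n$ independent copies $Y_i$ of $Y$. Call a label {\it single} if it occurs exactly once. Each label is single with probability $(1-1/n)^{n-1}\ge1/e$. Put
$$
R=\sum_v\lambda_v2^{-v/2}\phi_{2^v}\cdot\#\{\mbox{single labels in }[2^{v-1},2^v)\},\qquad R_0=\frac12\sum_v\lambda_vF_v.
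$$
Then $0\le R\le R_0$ and $\E R\ge R_0/e$, so $\Pp(R\ge R_0/6)\ge1/e-1/6>1/5$.

By (4.7), the part of $n^{-1/2}\sum Y_i$ coming from single labels has oscillation at least $R$ on $O_{2^{v'-1}}$. Given the labels, the rest of the sum is independent of this part and symmetric. Oscillation is a seminorm, so adding an independent symmetric process does not decrease it, with probability at least $1/2$. Thus
$$
\Pp\Big(\mathop{\rm osc}_{O_{2^{v'-1}}}\ n^{-1/2}\sum_{i\le n}Y_i\ \ge\ \frac1{12}\sum_v\lambda_vF_v\Big)\ge\frac1{10}. \eqno(4.11)
$$

{\bf 4. The sum of the blocks.} We take $\eta=\sum_{\nu\ge1}Y^{(\nu)}$, where the $Y^{(\nu)}$ are independent blocks on successive disjoint intervals $[v',v'']$, each with $\sum_v\lambda_vF_v\ge c>0$.

If $r>1$, then $F\notin\ell_{r'}$. Choose the $\nu$-th interval so that $F$ has $\ell_{r'}$ norm at least $2^\nu$ on it. By duality there is $\lambda$ on this interval with $\|\lambda\|_{\ell_r}=2^{-\nu}$ and $\sum\lambda_vF_v\ge1$. By (4.8) and (4.9), the series converges uniformly almost surely, and the pathwise bound holds with $M=\sum_\nu M_{Y^{(\nu)}}\in L_{2,r}$.

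If $r=1$, then $F_v\ge c$ for infinitely many $v$. Along these $v$, the numbers $\delta=2^{-j_{2^v}}$ satisfy $\phi(\delta)\to0$ and $\phi(\delta)/\delta\ge c\,2^{2^v-v/2}\to\infty$. Choose among them $v_1<v_2<\dots$ so that the corresponding $\delta_\nu$ satisfy
$$
\phi(\delta_{\nu+1})\le\tfrac12\phi(\delta_\nu),\qquad\phi(\delta_{\nu+1})/\delta_{\nu+1}\ge2\phi(\delta_\nu)/\delta_\nu.
$$
Use the one-point blocks $v'=v''=v_\nu$ with $\lambda_{v_\nu}=1$, for which $M_Y\le1$. The series converges uniformly. By (4.8), summing two geometric series,
$$
|\eta(t)-\eta(s)|\le\sum_\nu\phi(\delta_\nu)\min(1,d(t,s)/\delta_\nu)\le4\phi(d(t,s)).
$$

In both cases (4.10) gives $\|\eta(t)-\eta(s)\|_a\le Cd(t,s)$. Since $N(\epsilon)$ grows polynomially, $\eta$ is pregaussian by Dudley's entropy theorem. The process $\eta-Y^{(\nu)}$ is symmetric and independent of $Y^{(\nu)}$. So, by (4.11), for each $\nu$ some normed sum of copies of $\eta$ has oscillation at least $c/12$ on a fixed ball, with probability at least $1/20$. The radii of these balls tend to zero, so the normed sums are not tight in $C(T)$. Dividing $\eta$ by a constant completes the proof of Theorem 4.1.

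\medskip
{\bf 5. Proof of Theorem 4.2.} By Theorems 3.1 and 4.1, we need only decide when $(\Phi_1)$, or in part (ii) $(\Phi_2)$, holds for some admissible sequence.

If $\kappa<a$, then $I$ is bounded and every $\phi$ qualifies.

If $\kappa=a$, then $I(j)\asymp j$. The tower $j_1^*=1$, $j^*_{k+1}=2^{j_k^*}$ is admissible, and every admissible sequence satisfies $j_{k+1}\le2^{Cj_k}$.

If $\kappa>a$, then $I(j)\asymp2^{j(\kappa/a-1)}$. The sequence $j_k^*=2^k$ is admissible, and every admissible sequence satisfies $j_{k+1}\le Cj_k$.

In the last two cases, induction gives $j_k\le j^*_{mk}$ for some integer $m$ and all $k$. Since $\phi$ is monotone, $(\Phi_r)$ holds for some admissible sequence if and only if it holds for $(j_k^*)$. For $2^{-j^*_{k+1}}\le\delta\le2^{-j_k^*}$, the number $k$ is comparable with $\log^*(1/\delta)$ if $\kappa=a$, and with $\log\log(1/\delta)$ if $\kappa>a$. This turns $(\Phi_1)$ into (1.4). In part (ii), $(\Phi_2)$ reads $\sum_k\phi^2(2^{-2^k})<\infty$, which is equivalent to (4.2). $\Box$

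\section{Concluding remarks.}

{\bf Continuity does not follow from the increment bound.}

\smallskip
Let $Q>1$ and $T=[0,1]$, and let $X=\{1,2,\dots\}$ carry counting measure. Put $\xi(j,t)=\varepsilon_j\psi(2^j|t-U_j|)$, with independent signs $\varepsilon_j$ and independent uniform $U_j$ in $[0,1]$. For all $\alpha,\beta$ in (1.1),
$$
\varrho(t,s)\le C\sum_j2^{-j/Q}\min(1,2^j|t-s|)\le C|t-s|^{1/Q}.
$$
The distance $|t-s|^{1/Q}$ has entropic dimension $Q$. Yet $\sup_t|\xi(j,t)|=1$ for every $j$, while coordinates tend to zero uniformly on a compact subset of $\ell_p$. So $\xi$ has no version in $C(T,\ell_p)$. In particular, the assumption $\xi\in CL(p)$ in Theorem 3.2 is not a consequence of (H1) and the entropy condition.

\medskip
{\bf Moment estimates.}

\smallskip
Under the hypotheses of Theorem 3.1, facts (a) and (b) give, for all $m\ge2$,
$$
\sup_n\big(\E|S_n|_{p,\infty}^m\big)^{1/m}\le\frac{Cm}{\log m}\Big[1+\big(\E|\xi|_{p,\infty}^m\big)^{1/m}\Big],
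$$
with $C$ independent of $m$. In contrast with \cite[Theorem 3.2]{OS}, no new entropy condition is needed for each moment order. Tail bounds follow from Chebyshev's inequality.

\medskip
{\bf Cases not settled here.}

\smallskip
For a non-random modulus on a cube satisfying (4.1), Theorems 3.1 and 4.1 match for all $p\ge2$ and $a\ge2$. For $M\in L_{2,r}$ with $r>1$, we have proved sufficiency only for $p>2$ (which includes real processes), and necessity only for $a=2$. We have not treated the second hybrid space $L_p(X,C(T))$ of \cite{OS}.

\end{document}
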